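# On the cost of learning Decision Committees

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision committee classifies an example by adding the votes of the monomials that it satisfies. Nock and Gascuel learn committees with monomials of length $\leq k$ by a linear program in $\mathcal O(n^k)$ unknowns, and they show that finding a smallest consistent committee is NP-hard. This paper shows that their linear program is essentially optimal among all algorithms that output committees, even when the target has few rules and the output may use monomials of any length.

For all constants $k\geq 2$ and $\eta>0$, committees with $n^\eta$ rules of length $\leq k$ cannot be *pac*-learned by committees in time $n^{k-\eta}\,\mathrm{poly}(1/\varepsilon)$, unless the randomized Strong Exponential Time Hypothesis fails. For rules of unbounded length, suppose that a sample is consistent with $n$ rules. Linear programming then finds a consistent committee with $2^{\mathcal O(\sqrt n\log^{3/2}n)}$ rules. Under the Exponential Time Hypothesis, no polynomial-time algorithm achieves $2^{o(\sqrt n/\log^{3/2}n)}$. A nearly tight bound is also given for the intermediate lengths.

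## 1 Introduction

Decision committees were introduced by Nock and Gascuel [NG95] as unordered sets of rules whose votes are added. With two classes, they are thresholds of conjunctions. They contain DNF formulae, decision lists and weighted votes of decision trees, with essentially no increase in size.

Nock and Gascuel prove that $k$-DC, the class of committees with monomials of length $\leq k$, is *pac*-learnable for constant $k$. Their algorithm gives a vote to each of $\mathcal O(n^k)$ monomials, however small the target is. They also state that exact minimization is NP-hard (see Nock [Noc02] for the proofs). These results leave a wide gap. They do not exclude a quadratic-time learner for the small elements of every $k$-DC, nor an algorithm that always comes within a factor 2 of the smallest committee. For unbounded length, Hellerstein and Servedio [HS07] learn polynomial-size committees in time $2^{\tilde{\mathcal O}(\sqrt n)}$.

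Stronger negative results are known for neighbouring problems. They concern sparse linear separators (Amaldi and Kann [AK98]), DNF learned by unions of halfspaces or by functions of few halfspaces (Alekhnovich *et al.* [ABF+08], Ghoshal and Saket [GS19]), and monotone circuits (Cavalar *et al.* [CRGS26]). The closest to our first result is due to Koch, Strassle and Tan [KST23]. They obtain a time bound $n^{k-\eta}$ for learning $k$-juntas, but require the output to be a $k$-junta. Average-case and cryptographic assumptions give superpolynomial bounds for DNF with arbitrary hypotheses (Daniely and Shalev-Shwartz [DS16], Vardi [Var26]). These are incomparable with our bounds, which use worst-case assumptions and determine the exponents. No argument based on DNF targets can reach the exponent $\sqrt n$, since DNF can be learned by committees in time $2^{\tilde{\mathcal O}(n^{1/3})}$ (Klivans and Servedio [KS04]).

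All our lower bounds come from one two-stage construction. Firstly, the class of an example is the sign of a sum of numbers, chosen so that no low-degree polynomial computes this sign with an appreciable margin. Secondly, these numbers are shuffled with others, which cancel when they are read through a satisfying assignment of a given formula. If the formula is satisfiable, a small committee performs the cancellation. If it is not, any consistent committee of moderate size would yield a polynomial whose margin is too large.

Section §2 gives the definitions and states the results. Section §3 presents the construction. Section §4 derives the results from it, and Section §5 discusses their scope.

## 2 Definitions and theoretical results

### 2.1 Notations

Examples belong to $\{0,1\}^n$, and there are two classes, $+1$ and $-1$. A committee consists of:

- a set of *rules*, each made of a monomial (a conjunction of literals) and a real *vote*;
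- a default class.

The class of $x$ is the sign of the sum $H(x)$ of the votes of the monomials satisfied by $x$, or the default class if $H(x)=0$. One more rule, with an empty monomial and a small vote, removes all ties without changing any class. DC is the class of all committees.

A *pac*-learner *by DC* receives $\varepsilon$ and labeled examples from an arbitrary distribution. With probability at least $2/3$, it outputs a committee with error at most $\varepsilon$. Reading an example takes $n$ steps, and the output is a list of rules with integer votes.

We use two standard hypotheses (Impagliazzo and Paturi [IP01]) about formulae with $N$ variables.

- ETH: for some $\theta>0$, 3-SAT cannot be solved in time $2^{\theta N}$.
- SETH: for every $\theta>0$ there is $W$ such that $W$-SAT cannot be solved in time $2^{(1-\theta)N}$.

Their randomized versions also exclude bounded-error algorithms. Logarithms are in base 2. A multiset is identified with its vector of multiplicities, and $\langle a\rangle$ is the unit vector of an element $a$.

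### 2.2 What linear programming achieves

The following upper bounds are known. The first is the algorithm of [NG95]. The second uses the decomposition of Bshouty [Bsh96], as in [KS04] and [HS07]. We recall them for comparison.

**Proposition 1** *Given $m$ examples consistent with an element of $k$-DC, a consistent committee with at most $(n+1)^k$ rules can be found in time $\mathrm{poly}(m,n)$. Every committee with $s\geq2$ rules is equivalent to an element of $k$-DC with $k=\mathcal O(\sqrt{n\log s})$.*

**Proof** For $j=1,2,\dots$, as long as $(n+1)^j\leq m$, solve the linear program whose unknowns are the votes of the monotone monomials of length $\leq j$. If none is feasible, then $m<(n+1)^k$, and we return one rule per example.

For the second claim, remove the ties, and call a rule *long* if it has more than $\ell$ literals, where $\ell\leq n$. Suppose that the number $s'$ of long rules satisfies $s'(1-\ell/2n)^r<1$. We show, by induction on the number of free variables, that the committee is the sign of a polynomial of degree $\leq\ell+r$.

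This is clear if $s'=0$. Otherwise $r\geq1$, and some literal $y$ occurs in at least $\ell s'/2n$ long rules. Induction gives a polynomial $p_0$ of degree $\leq\ell+r-1$ for $y=0$, and a polynomial $p_1$ of degree $\leq\ell+r$ for $y=1$. Then $p_1+C(1-y)p_0$ has the right sign when $C$ is large. Take $\ell=\min(n,\lceil\sqrt{n\log s}\rceil)$. □

### 2.3 The exponent $k$ cannot be lowered

**Proposition 2** *Assume randomized SETH. Fix an integer $k\geq2$ and reals $0<\eta<1$ and $A\geq1$. The elements of $k$-DC with at most $n^\eta$ rules cannot be pac-learned by DC in time $n^{k-\eta}\varepsilon^{-A}$.*

No constraint is put on the monomials or on the votes of the hypothesis. The proof only uses $\varepsilon=1/\mathrm{polylog}(n)$. The obstacle is computational, since these targets have VC-dimension $\mathcal O(n^\eta\log n)$.

### 2.4 Negative results for longer rules

Let $\mathrm{Gap}(k,M)$ be the following problem. Given $m$ labeled examples over $n$ variables, distinguish between two cases:

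- some element of $k$-DC with at most $n$ rules is consistent with them;
- no committee with at most $M$ rules is consistent with them, whatever its monomials and votes.

Call an integer function $k(n)$ *regular* if it is nondecreasing, computable in polynomial time, and satisfies $k(2n)\leq2k(n)$. Constants are regular.

**Proposition 3** *Assume ETH. For all $A\geq1$ and $0<\gamma<1/2$, there are $\delta>0$ and $k_0$ such that $\mathrm{Gap}(k,M)$ cannot be solved in time $(mnM)^A$ in either of the following cases:*

1. *$k=n$ and $M=2^{\delta\sqrt n/\log^{3/2}n}$;*
2. *$k$ is regular, $k_0\leq k\leq n^{1/2-\gamma}$ for large $n$, and $M=n^{\delta k/\log^2k}$.*

The matching upper bounds of Proposition 1 are $2^{\mathcal O(\sqrt n\log^{3/2}n)}$ and $(n+1)^k$. Proposition 3 has three direct consequences.

*Approximation.* Under ETH, the smallest consistent committee cannot be approximated within a factor $2^{o(\sqrt n/\log^{3/2}n)}$ in polynomial time, even when the optimum is polynomial in $n$. This holds for both size measures of [NG95], rules and literals. Indeed, $n$ rules contain at most $n^2$ literals, while $M$ distinct monomials contain at least $M-1$.

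*Pac-learning.* Assume randomized ETH. Then no learner for these targets runs in time $(nM/\varepsilon)^A$ and outputs at most $M$ rules, provided that $\delta$ is small enough. To see this, run it on the uniform distribution over the sample, with $\varepsilon=1/2m$.

*Exact learning.* Under ETH, the time needed to learn $n$-rule committees from equivalence queries that are committees is $2^{\tilde\Theta(\sqrt n)}$. For the lower bound, answer each query with a misclassified example of the sample, until there is none. The upper bound follows from the second part of Proposition 1 and the algorithm of Maass and Turán [MT94].

## 3 Hiding an assignment: the construction

The first part of this section builds the numbers whose sum gives the class. The second part mixes them with a system of equations. The third part gives the restrictions that simplify a committee.

### 3.1 Constructing scales

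For a polynomial $f$ of degree $\leq d$ on a real vector space, write $f(x)=\sum_{e=0}^d f_e(x,\dots,x)$, where $f_e$ is symmetric and $e$-linear.

**Lemma 1** *Let $\rho_1,\rho_1',\dots,\rho_d,\rho_d'$ be vectors. Suppose that $|f(\sum_j(k_j\rho_j+k_j'\rho_j'))|\leq\nu$ for all nonnegative integers with $\sum_j(k_j+k_j')\leq d$. Then, for $0\leq e\leq d$,*
$$|f_e(\rho_1-\rho_1',\dots,\rho_e-\rho_e')|\leq16^d\nu .$$

**Proof** Regard $f(\sum_j(k_j\rho_j+k_j'\rho_j'))$ as a polynomial in $2d$ variables, and expand it by Newton's formula in products of binomial coefficients. There are at most $\binom{3d}{d}\leq8^d$ terms. Each has as coefficient a finite difference at 0 of order $\leq d$, which is at most $2^d\nu$ in absolute value.

The absolute values of the coefficients of a polynomial $\binom xj$ sum to 1. Those of our polynomial therefore sum to at most $16^d\nu$. Now put $k_j'=-k_j$. The coefficient of $k_1\cdots k_e$ becomes $e!\,f_e(\rho_1-\rho_1',\dots,\rho_e-\rho_e')$. □

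A *$(d,K)$-scale* consists of the following:

- a finite set $\mathcal A$ of *types*, where each type $a$ has a real value $v(a)$ and an opposite type $\bar a$ with $v(\bar a)=-v(a)$;
- a nonempty set $\mathcal Z$ of multisets of at most $G$ types, where each $z\in\mathcal Z$ has a total value $v(z)\neq0$.

We require that every polynomial $p$ of degree $\leq d$ on $\mathbb R^{\mathcal A}$ with $p(z)v(z)>0$ on $\mathcal Z$ satisfies
$$\max_{\mathcal Z}|p|\geq K\min_{\mathcal Z}|p| .$$

We need two scales. The first has few types. Its doubling argument is in the spirit of Beigel [Bei94].

**Lemma 2** *For every $d$ there are $G$ and $C$ with the following property. For every $L\geq1$, take the numbers $\pm2^i$, $0\leq i\leq L$, as types, with $v(a)=a$. Let $\mathcal Z$ contain all multisets of at most $G$ types with nonzero sum. This is a $(d,2^L/C)$-scale.*

**Proof** Let $\Gamma$ be the set of multisets of at most three types with sum zero, including the empty one. Let $r$ be a large multiple of $d$, depending only on $d$. Let $\Gamma_r$ be the set of sums of $r$ elements of $\Gamma$, and put $G=3r+1$.

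Take $p$ with the right signs, and let $\mu$ be the maximum of $|p(\langle\pm1\rangle+\xi)|$ over $\xi\in\Gamma_r$. By symmetry, we may suppose that $\mu=p(\langle1\rangle+\xi)$ for some $\xi\in\Gamma_r$. Put $f(x)=p(\langle1\rangle+x)$. For $\gamma_1,\dots,\gamma_d\in\Gamma$, Lemma 1 with $\rho_j=(r/d)\gamma_j$ and $\rho_j'=0$ gives
$$|f_e(\gamma_1,\dots,\gamma_e)|\leq16^d\mu\,(d/r)^e .$$

By telescoping, $\langle1\rangle+y=\langle-1\rangle+2^{1-L}\langle2^L\rangle$, where
$$y=\langle1\rangle+\langle-1\rangle-\sum_{i=0}^{L-1}2^{-i}\big(2\langle2^i\rangle-\langle2^{i+1}\rangle\big).$$
Each parenthesis is the difference of $2\langle2^i\rangle+\langle-2^{i+1}\rangle$ and $\langle2^{i+1}\rangle+\langle-2^{i+1}\rangle$, which both belong to $\Gamma$. So $y$ is a combination of elements of $\Gamma$ whose coefficients have absolute sum at most 5. For $r$ large enough,
$$|f(\xi+y)-f(\xi)|\leq16^d\mu\sum_{e\leq d}d^e\big((1+5/r)^e-1\big)\leq\mu/2 .$$
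At $x=\langle-1\rangle+\xi$, we thus have $p(x)<0$ and $p(x+2^{1-L}\langle2^L\rangle)\geq\mu/2$.

Let $\mu^*=\max_{\mathcal Z}|p|$. Adding at most $d$ types to $(d+1)\langle2^L\rangle$ gives an element of $\mathcal Z$. Apply Lemma 1 around this point, with unit vectors $\rho_j$ and $\rho_j'=0$. The resulting multilinear forms are bounded by $16^d\mu^*$ on unit vectors. Hence $p$ is $C'\mu^*$-Lipschitz for the $\ell_1$ norm on the ball of radius $G+2$, where $C'$ depends only on $d$. This gives $\mu/2\leq C'\mu^*2^{1-L}$, and $\mu\geq\min_{\mathcal Z}|p|$. □

The second scale has $G=\mathcal O(d)$. It rests on a theorem of Sherstov ([She21], Theorem 1.1): *there is a constant $c>0$ such that, for all large $g$, one can construct in time $\mathrm{poly}(g)$ a halfspace $\{0,1\}^g\to\{-1,1\}$ that no polynomial of degree $\leq cg$ approximates pointwise with error less than $1-2^{-cg}$.*

Put $G=\lceil3d/c\rceil$ and $g=Gb$, where $b$ is an integer. Write this halfspace as the sign of $\sum_{i=1}^G(w_{i0}+\sum_{j=1}^bw_{ij}y_{ij})$. The types are the triples $(\varsigma,i,y)$ with $\varsigma=\pm1$, $1\leq i\leq G$ and $y\in\{0,1\}^b$. Their values are
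$$v(\varsigma,i,y)=\varsigma\Big(w_{i0}+\sum_jw_{ij}y_j\Big).$$
Let $\mathcal Z$ contain the $2^g$ multisets that have exactly one type $(+1,i,\cdot)$ for each $i$, and nothing else.

**Lemma 3** *When $Gb$ is large enough, this is a $(d,2^{3db})$-scale.*

**Proof** Each coordinate of $z\in\mathcal Z$ is a polynomial of degree $\leq b$ in the $g$ bits. So $p$ becomes a polynomial of degree $\leq db\leq cg$ with the sign of the halfspace. The polynomial $p/\max|p|$ approximates the halfspace with error $1-\min|p|/\max|p|$. Hence $\max|p|/\min|p|\geq2^{cg}\geq2^{3db}$. □

### 3.2 Combining a scale with equations

Let $\mathbb B$ be $\{0,1\}$ or $\{-1,1\}$, and let $V$ be a finite set. For $t\in\mathbb B^V$ and $u\subseteq V$, put $t^u=\prod_{i\in u}t_i$. Then $t^ut^{u'}=t^{u\circ u'}$, where $\circ$ is union in the first case and symmetric difference in the second.

A *system* is a nonempty finite set $\mathcal Q$ of polynomials
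$$q(t)=\sum_{u'\in q^+}t^{u'}-\sum_{u'\in q^-}t^{u'},$$
each with at most $R$ terms, repetitions being allowed. A *solution* is a common zero in $\mathbb B^V$.

Fix a system and a $(d,K)$-scale. A *particle* is a couple $(a,u)$ made of a type $a$ and a *probe* $u\subseteq V$. Its value under $t$ is $v(a)t^u$. We identify the type $a$ with $(a,\emptyset)$. There is also an *idle* particle $\bot$, with an empty probe and a new type of value 0.

For $a\in\mathcal A$, $q\in\mathcal Q$ and $u\subseteq V$, define two multisets of at most $2R$ particles:
$$\rho(a,q,u)=\sum_{u'\in q^+}\langle a,u\circ u'\rangle+\sum_{u'\in q^-}\langle\bar a,u\circ u'\rangle,$$
$$\rho'(a,q,u)=\sum_{u'\in q^-}\big(\langle a,u\circ u'\rangle+\langle\bar a,u\circ u'\rangle\big).$$
Their total values under $t$ are $v(a)t^uq(t)$ and 0.

A *pattern* is a list $\pi=(a_j,q_j,k_j,k_j')_{j\leq d}$, where the $k_j,k_j'$ are nonnegative integers with total at most $d$. The set $\Pi$ of patterns has at most $(8|\mathcal A||\mathcal Q|)^d$ elements. For a tuple of probes $\mathbf u=(u_1,\dots,u_d)$, put
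$$\xi(\pi,\mathbf u)=\sum_{j=1}^d\big(k_j\,\rho(a_j,q_j,u_j)+k_j'\,\rho'(a_j,q_j,u_j)\big).$$

Let $D=G+2Rd$. A *configuration over $\mathbf u$* is obtained by choosing $z\in\mathcal Z$ and $\pi\in\Pi$, completing $z+\xi(\pi,\mathbf u)$ to $D$ particles with idle ones, and placing these particles in $D$ *slots* in any of the $D!$ orders. Its class is the sign of $v(z)$. By construction,

$$\text{under any solution, the total value of the configuration is }v(z).\tag{1}$$

We now show that, when there is no solution, the class cannot be computed by a short expression.

A *simple product* is a function $\prod_{i\in I}g_i(a_i)\,t_i^{u_i}$ of the contents $(a_i,u_i)$ of the slots. Here $|I|\leq d$, the $g_i$ are arbitrary real functions, and $t_i\in\mathbb B^V$. The *weight* of a tuple of vectors is its number of entries different from 1. The weight of a simple product is that of $(t_i)_{i\in I}$.

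For $\tau=(\tau_1,\dots,\tau_d)\in(\mathbb B^V)^d$, put $\tau^{\mathbf u}=\prod_j\tau_j^{u_j}$. A nonempty set $\mathcal P$ of tuples of probes is *$(T,h,K_0)$-norming* if
$$\max_\tau|w(\tau)|\leq K_0\operatorname*{avg}_{\mathbf u\in\mathcal P}\Big|\sum_\tau w(\tau)\tau^{\mathbf u}\Big|$$
for every real function $w$ supported on at most $T$ points, each of weight at most $h$.

**Lemma 4** *Suppose that the system has no solution. Let $H$ be a linear combination of at most $S$ simple products of weight $\leq h$. Put $T=S(3d^2)^d$, let $\mathcal P$ be $(T,h,K_0)$-norming, and suppose that*
$$K>(d+1)(32D)^d\,T\,K_0\,|\Pi|.\tag{2}$$
*Then $H$ vanishes or has the wrong sign on some configuration over some $\mathbf u\in\mathcal P$.*

**Proof** Suppose the contrary.

*Symmetrization.* As in Minsky and Papert [MP69], we average over the orders. For a multiset $x$ of at most $D$ non-idle particles, let $P(x)$ be the average of $H$ over the orderings of its completion $\omega_1,\dots,\omega_D$.

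For one simple product $\prod_{i\in I}F_i$, this average is a constant multiple of $\sum_\iota\prod_iF_i(\omega_{\iota(i)})$, where $\iota$ ranges over the injections of $I$ into the slots. By Möbius inversion on the partitions of $I$, this sum is a fixed linear combination of at most $d^d$ expressions
$$\prod_J\ \sum_{o=1}^DF_J(\omega_o),\qquad F_J=\prod_{i\in J}F_i,$$
where $J$ ranges over the blocks of a partition. Each $F_J$ has the form $g(a)t^u$, where $t$ is the coordinatewise product of the $t_i$, $i\in J$. Moreover,
$$\sum_{o=1}^DF_J(\omega_o)=D\,F_J(\bot)+\sum_{a,u}x_{a,u}\,g(a)t^u-\sum_{a,u}x_{a,u}\,F_J(\bot)\,\mathbf 1^u.\tag{3}$$
So $P$ extends to a polynomial of degree $\leq d$ in the real vector $x$. Define
$$p(z)=\sum_{\pi\in\Pi}\operatorname*{avg}_{\mathbf u\in\mathcal P}P(z+\xi(\pi,\mathbf u)).$$
This polynomial has degree $\leq d$, and for $z\in\mathcal Z$ all its terms have the sign of $v(z)$. Let $z_0$ minimize $|p|$ on $\mathcal Z$. Put $\nu=|p(z_0)|>0$ and $f(x)=P(z_0+x)$. Since the signs agree,
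$$\sum_{\pi\in\Pi}\operatorname*{avg}_{\mathbf u\in\mathcal P}|f(\xi(\pi,\mathbf u))|=\nu.\tag{4}$$

*The forms $f_e$ are sparse.* Call a linear form *elementary* if it maps $\langle a,u\rangle$ to $g(a)t^u$, for some $g$ and $t$. After translation by $z_0$, expression (3) is still a constant plus two elementary forms. So $f$ is a combination of at most $S(3d)^d$ products of at most $d$ elementary forms.

The symmetric multilinear form of a product of $e$ linear forms is an average of $e!$ tensor products. Thus, for each $e$, there is a set $\mathcal T_e$ of at most $T$ points such that
$$f_e(\langle a_1,u_1\rangle,\dots,\langle a_e,u_e\rangle)=\sum_{\tau\in\mathcal T_e}w_{\mathbf a}(\tau)\,\tau^{\mathbf u}.\tag{5}$$
Here $\tau_j=\mathbf 1$ for $j>e$, and the coefficients depend on $\mathbf a=(a_1,\dots,a_e)$ but not on $\mathbf u$. Coordinatewise multiplication does not increase the total weight, so all these points have weight $\leq h$.

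*Their coefficients are small.* Fix $e$, $\mathbf a$ and $\tau^*\in\mathcal T_e$. Since there is no solution, for each $j\leq e$ some $q_j\in\mathcal Q$ has $q_j(\tau_j^*)\neq0$. This value is an integer, so its absolute value is at least 1. Choose $a_j$ and $q_j$ arbitrarily for $j>e$. Put $\rho_j=\rho(a_j,q_j,u_j)$ and $\rho_j'=\rho'(a_j,q_j,u_j)$. The particles of type $\bar a_j$ cancel in $\rho_j-\rho_j'$, and (5) gives
$$f_e(\rho_1-\rho_1',\dots,\rho_e-\rho_e')=\sum_{\tau\in\mathcal T_e}\Big(w_{\mathbf a}(\tau)\prod_{j\leq e}q_j(\tau_j)\Big)\tau^{\mathbf u}.$$
By Lemma 1, the left side is at most $16^d\sum_\pi|f(\xi(\pi,\mathbf u))|$ in absolute value. Average over $\mathcal P$, and use (4) and the norming property. We obtain
$$|w_{\mathbf a}(\tau^*)|\leq16^dK_0\,\nu .$$

*Conclusion.* By (5), each $f_e$ is bounded by $16^dTK_0\nu$ on unit vectors. Therefore $|f(x)|\leq(d+1)(32D)^dTK_0\nu$ whenever $\|x\|_1\leq2D$. This applies to every $x=z-z_0+\xi(\pi,\mathbf u)$. By (2), it follows that $|p(z)|<K\nu$ for all $z\in\mathcal Z$, contrary to the definition of a scale. □

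### 3.3 Restricting the rules

We turn rules into simple products by random restrictions, following the idea of Krause and Pudlák [KP97].

Arrange the variables in *boxes*, each divided into $B\geq2$ *places*. In each box, choose one *active* place uniformly. Fill every other place with one of two complementary strings, called *fillers*, each with probability $1/2$. All choices are independent. A monomial *survives* a restriction if none of its literals is made false.

**Lemma 5** *The probability that a given monomial survives and meets more than $d$ active places is at most $(2/B)^{d+1}$.*

**Proof** For each box, define $X$ to be 0 if a filler falsifies a literal. Otherwise, let $X=B/2$ if the monomial meets the active place, and $X=1$ if it does not. If the monomial meets $j$ places of the box, then
$$\mathbb E X\leq2^{-j}+\frac jB\,2^{1-j}\,\frac B2=(1+j)2^{-j}\leq1 .$$
Apply Markov's inequality to the product of these independent variables. □

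## 4 Proofs of the negative results

Subsection §4.1 uses the first scale with $\mathbb B=\{-1,1\}$. Subsection §4.2 uses the second with $\mathbb B=\{0,1\}$. Both split the variables of a formula into groups and list the assignments of each group, as in Pătraşcu and Williams [PW10].

### 4.1 Rules of constant length

**Proof of Proposition 2** Put $\theta=\eta/2k$ and $d=\lceil3k/\theta\rceil$. Fix $W$, and let $\varphi$ be a $W$-CNF formula with $N=k\beta$ variables and no repeated clause. We assume $N$ large. Implicit constants may depend on $k$, $\eta$, $A$ and $W$.

*The system.* Split the variables into $k$ groups of size $\beta$. Let $\mathbb B=\{-1,1\}$ and $V=\{1,\dots,k\}\times\{0,1\}^\beta$. Represent the $j$-th variable of group $i$ by the monomial $\chi(t)=\prod_{\alpha:\,\alpha_j=1}t_{i,\alpha}$, where $-1$ means true.

To each clause associate the product of the factors $1\pm\chi(t)$ over its literals, with signs chosen so that the product vanishes exactly when the clause is true. Thus $R=2^W$. If $\varphi$ is unsatisfiable, there is no solution. If $(\sigma_1,\dots,\sigma_k)$ satisfies $\varphi$, then the point $\hat\sigma$ that equals $-1$ exactly at the $k$ coordinates $(i,\sigma_i)$ is a solution.

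Use the scale of Lemma 2 with $L=3N$. Then $D$ is constant, and $|\mathcal A|$, $|\mathcal Z|$ and $|\Pi|$ are $N^{\mathcal O(1)}$.

*The examples.* Describe a configuration by the following bits, for each slot $o$ and each $a\in\mathcal A$:

- $y_{o,a}=1$ if and only if the particle in slot $o$ has type $a$;
- $y_{o,a,i,\alpha}=1$ if and only if it has type $a$ and its probe contains $(i,\alpha)$.

Give each bit $y$ its own box, with $B=2^{\lceil\theta\beta\rceil}$ places of two variables. The fillers are $01$ and $10$, and the active place holds $(y,0)$. Thus $y$ is the sum of the $2B$ variables of its box, minus $B-1$. The number of variables satisfies
$$2^\beta\leq n\leq2^{(1+\theta)\beta}N^{\mathcal O(1)}.$$
To draw a labeled example, choose $z$, $\pi$, $\mathbf u$, the order and the restriction uniformly and independently. This takes time $nN^{\mathcal O(1)}$.

*If $\varphi$ is satisfiable.* The total value of a configuration under $\hat\sigma$ is
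$$\sum_o\sum_{a\in\mathcal A}v(a)\prod_{i=1}^k\big(y_{o,a}-2y_{o,a,i,\sigma_i}\big).$$
By (1), its sign is the class. Replace each bit by its affine expression, and expand. We obtain an element of $k$-DC whose number of rules is at most
$$D|\mathcal A|(4B+1)^k\leq2^{\eta\beta/2}N^{\mathcal O(1)}\leq n^\eta .$$

*If $\varphi$ is unsatisfiable.* Put $\varepsilon_0=9^{-d}/(64|\mathcal Z||\Pi|D!)$, so that $1/\varepsilon_0=N^{\mathcal O(1)}$. We claim that every committee with at most $2^{2N}$ rules has error greater than $\varepsilon_0$. Suppose that one does not.

By Lemma 5, the probability that some rule survives and meets more than $d$ active places is at most $2^{2N}2^{d+1-3N}<1/2$. By Markov's inequality, the error conditioned on the restriction is at most $4\varepsilon_0$ with probability at least $3/4$. Fix a restriction for which no such rule exists and the conditional error is at most $4\varepsilon_0$.

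Each monomial is now zero or a product of at most $d$ literals on the bits $y$. Each such literal has the form $g(a)+g'(a)t^u$ in one slot, where $t$ has weight $\leq1$. After removing ties, the sum of the votes is therefore a combination of at most $S=2^{2N+d+1}$ simple products of weight $\leq d$.

Let $\mathcal P$ be the set of tuples $\mathbf u$ over which every configuration is correctly classified. Its density is at least
$$1-4\varepsilon_0|\mathcal Z||\Pi|D!=1-9^{-d}/16 .$$
We show that it is norming. If $w$ is supported on points of weight $\leq d$, then $X(\mathbf u)=\sum_\tau w(\tau)\tau^{\mathbf u}$ is a function of degree $\leq d$ on a Boolean cube, with Fourier coefficients $w(\tau)$. In particular $\|X\|_2\geq\max|w|$.

Bonami's lemma states that $\mathbb EX^4\leq9^d(\mathbb EX^2)^2$ (see [OD14], Chapter 9). By the Paley–Zygmund inequality, $|X|\geq\|X\|_2/2$ on a fraction at least $\frac9{16}9^{-d}$ of the tuples. Those among them that lie in $\mathcal P$ form a fraction at least $9^{-d}/2$ of all tuples. Hence $\mathcal P$ is $(T,d,4\cdot9^d)$-norming for every $T$.

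The right side of (2) is $2^{2N}N^{\mathcal O(1)}$, whereas $K=2^{3N}/C$. Lemma 4 now contradicts the definition of $\mathcal P$. This proves the claim.

*Deciding $\varphi$.* Run the supposed learner with $\varepsilon=\varepsilon_0/4$, and stop it at its time bound. Its output, if there is one, has fewer than $2^{2N}$ rules. Test this output on $\mathcal O(1/\varepsilon_0)$ fresh examples, and accept if the observed error is at most $\varepsilon_0/2$. A constant number of repetitions decides $\varphi$ with bounded error.

Since $(1+\theta)(k-\eta)\leq k-\eta/2$, the total time is
$$n^{k-\eta}N^{\mathcal O(1)}\leq2^{(1-\theta)N}N^{\mathcal O(1)}.$$
As $\theta$ does not depend on $W$, randomized SETH fails. □

### 4.2 Longer rules

The sample must now be written out, so we need a small norming set. The polynomial used below is the probabilistic polynomial for OR of Bhandari *et al.* [BHMS18]. We also keep track of its coefficients.

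**Lemma 6** *Let $\mathbb B=\{0,1\}$ and $|V|=N$. Let $\lambda\geq1$ be an integer, and put $\ell=\log(2+dN/\lambda)$. For an explicit $\Lambda=\mathcal O(\lambda\ell)$, the set $\mathcal P$ of tuples with $\sum_j|u_j|\leq\Lambda$ is $(2^\lambda,\infty,K_0)$-norming, and both $|\mathcal P|$ and $K_0$ are $2^{\mathcal O(\lambda\ell^2)}$.*

**Proof** Put $r=12\lambda$. Let $J$ be the least nonnegative integer with $dN2^{-J}\leq r/2$, so that $J=\mathcal O(\ell)$. Put $\Lambda=r(J+1)$. The usual bound on sums of binomial coefficients gives $|\mathcal P|=2^{\mathcal O(\lambda\ell^2)}$.

Let $w$ be supported on at most $2^\lambda$ points of $\{0,1\}^{dN}$, and let $\tau^*$ be one of them. For each of the $dN$ coordinates, let $y_i$ be the indicator that $\tau$ differs there from $\tau^*$. It equals either that coordinate or one minus it.

For $0\leq j\leq J$, form a set $I_j$ by keeping each coordinate independently with probability $2^{-j}$, and put
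$$p_j=\sum_{I\subseteq I_j,\ |I|\leq r}(-1)^{|I|}\prod_{i\in I}y_i .$$
Then $p_j(\tau^*)=1$. Also $p_j(\tau)=0$ whenever the number of differences between $\tau$ and $\tau^*$ inside $I_j$ lies between 1 and $r$.

Let $\tau$ be at Hamming distance $\Delta\geq1$ from $\tau^*$. If $\Delta\leq r$, then $p_0(\tau)=0$. Otherwise, choose $j\leq J$ with $r/4<\Delta2^{-j}\leq r/2$. By Chernoff's bound, $p_j(\tau)\neq0$ with probability at most $e^{-r/4}+e^{-r/6}<2^{-\lambda}$. So, for some choice of the sets, $p=\prod_jp_j$ equals 1 at $\tau^*$ and vanishes on the rest of the support.

Write $p(\tau)=\sum_{\mathbf u\in\mathcal P}c_{\mathbf u}\tau^{\mathbf u}$. The absolute values of the coefficients of each $p_j$ sum to at most $2^r\sum_{i\leq r}\binom{dN}i=2^{\mathcal O(\lambda\ell)}$. Hence $\sum|c_{\mathbf u}|=2^{\mathcal O(\lambda\ell^2)}$. Finally,
$$|w(\tau^*)|=\Big|\sum_{\mathbf u\in\mathcal P}c_{\mathbf u}\sum_\tau w(\tau)\tau^{\mathbf u}\Big|\leq|\mathcal P|\max|c_{\mathbf u}|\operatorname*{avg}_{\mathbf u\in\mathcal P}\Big|\sum_\tau w(\tau)\tau^{\mathbf u}\Big|.\qquad\square$$

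**Proof of Proposition 3** We give a reduction with integer parameters $\kappa\geq1$, $\beta\geq2$ and $d\geq1$, which are chosen at the end. Let $\varphi$ be a 3-CNF formula with no repeated clause, on a set $V$ of $N=\kappa\beta$ variables. Split $V$ into groups $V_1,\dots,V_\kappa$ of size $\beta$.

*The system.* Take $\mathbb B=\{0,1\}$. To each clause associate the polynomial indicating that it is false. Then $R=8$, $|\mathcal Q|=\mathcal O(N^3)$, and the solutions are the satisfying assignments. Put
$$l=d\beta,\qquad B=4^\beta,\qquad S=2^{2l+3},\qquad\lambda=\lceil\log(S(3d^2)^d)\rceil,$$
$$E=\lambda\log^2(2+dN/\lambda)+d\log(dN).$$
Take $\mathcal P$ from Lemma 6 and the scale from Lemma 3. Then $D=G+16d=\mathcal O(d)$ and $|\mathcal A|=2G2^b$. The right side of (2) is at most $2^{db+C_1E}$, for an absolute constant $C_1\geq1$. Choose $b=\lceil C_1E/d\rceil$. Then (2) holds with $K=2^{3db}$, and $Gb=\Theta(E)$.

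*The examples.* Each slot now has one box of $B$ places. Every place contains:

- *type variables* $y_{\varsigma,i,j}$, for $\varsigma=\pm1$, $1\leq i\leq G$ and $0\leq j\leq b$;
- twin *probe variables* $x_{r,\alpha}$ and $x'_{r,\alpha}$, for $1\leq r\leq\kappa$ and $\alpha\in\{0,1\}^{V_r}$.

The fillers are the all-zero and all-one strings. In each active place, a restriction also selects one variable from each pair of twins, uniformly and independently, and sets it to 1.

The particle $(a,u)$ of a slot is written in its active place. The remaining twin of the pair $(r,\alpha)$ receives the value $\alpha^{u\cap V_r}$. If $a=(\varsigma,i,y)$, then $y_{\varsigma,i,0}=1$, $y_{\varsigma,i,j}=y_j$ for $j\geq1$, and the other type variables are 0. For the idle particle, all type variables are 0. The number of variables is
$$n_0=DB\big(2G(b+1)+2\kappa2^\beta\big)=\mathcal O\big(d\,4^\beta(E+\kappa2^\beta)\big).\tag{6}$$

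A restriction is described by $\mathcal O(n_0)$ uniform bits. We replace them by a small-bias set. Naor and Naor [NN93] construct, in time $\mathrm{poly}(n_0/\zeta)$, a multiset of bit strings on which every nonempty parity has bias at most $\zeta$. The indicator of a subcube has Fourier $\ell_1$ norm 1, so the probability of each subcube changes by at most $\zeta$. Take $\zeta=2^{-l-2}B^{-D}$, and call $\mathcal R$ the resulting multiset of restrictions.

The sample contains every configuration over every $\mathbf u\in\mathcal P$, written under every restriction in $\mathcal R$. Each of $|\mathcal Z|$, $|\Pi|$, $|\mathcal P|$, $D!$ and $1/\zeta$ is $2^{\mathcal O(E)}$. So the sample is built in time
$$\mathrm{poly}(n_0)\,2^{\mathcal O(E)}.\tag{7}$$

*If $\varphi$ is satisfiable.* Let $\sigma=(\sigma_1,\dots,\sigma_\kappa)$ satisfy it. For each place and each $(\varsigma,i,j)$, take the rule
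$$\Big(y_{\varsigma,i,j}\wedge\bigwedge_{r=1}^{\kappa}\big(x_{r,\sigma_r}\wedge x'_{r,\sigma_r}\big),\ \ \varsigma w_{ij}\Big).$$
An all-zero place contributes nothing. Neither does an all-one place, since the two signs cancel. An active place holding $(a,u)$ contributes $v(a)\sigma^u$. By (1), this committee is consistent. It has at most $n_0$ rules, each of length $2\kappa+1$.

*If $\varphi$ is unsatisfiable.* Consider a committee with at most $2^l$ rules. Call a restriction *bad* for a rule if the rule survives and either meets more than $d$ active places, or has at least $l+3$ negated probe variables in active places.

Under a uniform restriction, the first event has probability at most $(2/B)^{d+1}\leq2^{-l-3}$, by Lemma 5. The second also has probability at most $2^{-l-3}$. Indeed, a rule that negates two twins of an active place never survives, and negated variables from distinct pairs are falsified independently with probability $1/2$.

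Once the active places are fixed, the bad restrictions form a subcube or the empty set. So they form a disjoint union of at most $B^D$ subcubes, and their probability in $\mathcal R$ is at most $2^{-l-2}+B^D\zeta=2^{-l-1}$. Some restriction of $\mathcal R$ is therefore bad for no rule. Fix it.

The literals on the type variables of a slot now give a function of its type. A literal on a remaining probe variable gives $t^u$ or $1-t^u$, where $t$ is $\alpha$ completed by ones. So each surviving rule expands into at most $2^{l+2}$ simple products. After removing ties, there are at most $S$ of them in all. By Lemma 4, the committee is not consistent.

*Choice of parameters.* Let $0<\theta<1$ be a small constant, and let $N$ be large. The implicit constants below may depend on $\gamma$, but not on $\theta$.

For case 1, take $\beta=2$, $\kappa=N/2$, $d=\lceil\theta N/\log^3N\rceil$ and $n=n_0$. Then $d\leq\lambda=\mathcal O(d\log N)$, so
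$$E=\mathcal O(d\log^3N)=\mathcal O(\theta N).$$
By (6), $N\leq n=\mathcal O(N^2/\log^3N)$. Hence $\sqrt n/\log^{3/2}n=\mathcal O(N/\log^3N)$. It follows that $M\leq2^l$ when $\delta$ is a small enough multiple of $\theta$.

For case 2, start from $n$ and put
$$\beta=\lfloor\tfrac\gamma2\log n\rfloor,\qquad\kappa=\lfloor(k-1)/2\rfloor,\qquad d=\lceil\theta k/\log^2k\rceil .$$
Choose $k_0$ so that $\theta k\geq\log^2k$ for all $k\geq k_0$. Since $k$ is regular, $N=\kappa\beta$ grows by at most a constant factor when $n$ doubles. Any formula can thus be padded to such an $N$, at the cost of a constant factor.

Here $\log(dN)=\mathcal O(\beta)$, so $2l\leq\lambda=\mathcal O(l)$ and $dN/\lambda\leq k$. Therefore
$$E=\mathcal O(l\log^2k)=\mathcal O(\theta N),\qquad\log n=\mathcal O(N/k)=\mathcal O(\theta N).$$
By (6), $n_0=\mathcal O(k^2n^{3\gamma/2})\leq n$. We add constant variables to reach $n$, which changes neither case of the reduction. The target rules have length $\leq k$, and $M\leq2^l$ for $\delta\leq\theta\gamma/4$.

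In both cases, (7) shows that an algorithm for $\mathrm{Gap}(k,M)$ with time $(mnM)^A$ decides $\varphi$ in time $2^{\mathcal O(A\theta N)}$. For $\theta$ small enough, this contradicts ETH. □

## 5 Discussion

The linear program of Nock and Gascuel does not try to identify the relevant rules. Our results show that little can be gained by trying, as long as the output is a committee. For constant length, the running time cannot fall polynomially below the number $n^k$ of unknowns. For unbounded length and polynomial-size targets, the number of rules that can be guaranteed in polynomial time is $2^{\tilde\Theta(\sqrt n)}$. Since each leaf of a tree is a rule, the lower bounds also apply when the output is a weighted vote of decision trees, measured by its total number of leaves.

The results have three limits. Firstly, they say nothing about learners that use other representations. Secondly, our targets have large votes that nearly cancel, so we obtain no bound for targets with votes in $\{-1,0,1\}$. Thirdly, the *pac* consequence of Proposition 3 uses a very small $\varepsilon$, and it bounds the number of rules independently of $\varepsilon$, as linear programming does. Proposition 2 needs neither restriction. We do not know whether the exponent $\sqrt n$ persists at constant error.
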